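# How Long Must We Watch a Markov Chain to Know Its Order?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Kumar, Raghavan, and Sarlós showed that telling a Markov chain of order $k$ on $n$ states from one of order $k-1$ takes $\Omega(n^{(k-1)/2})$ observed steps, even if every transition is uniform on its support. We determine the true cost for such chains, assuming, as in their construction, frequent resets and a constant gap between the two hypotheses. It is $\Theta(n^{(5k-1)/6})$ for $2\le k\le5$ and $\Theta(n^{4k/5})$ for $k\ge5$. More generally, we give matching upper and lower bounds for telling order $j$ from order $k$, for all $1\le j<k$.

**Keywords.** Markov chains, Order estimation, Sample complexity

## 1. INTRODUCTION

A Markov model of order $k$ predicts a user's next page from her last $k$ pages. Before fitting one to a browsing log, we would like to know whether the log is long enough to reveal the right order.

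Chierichetti et al. [5, Lemma 5] gave a lower bound for this task. Their chains pick each next state uniformly from a set and return to a reset state every $k+2$ steps. The oldest remembered state either has no effect or has a large effect on average. Even so, $\Omega(n^{(k-1)/2})$ steps are needed to tell the two cases apart, because nothing can be learned until a history of length $k-1$ repeats.

We show that far more data is needed under the same restrictions, and we give testers that match our bounds. The table lists exponents of $n$ for order $k-1$ against order $k$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Lower bound of [5] | 1/2 | 1 | 3/2 | 2 | 5/2 | 9/2 |
| Lower bound by the method of [9] | 3/2 | 2 | 5/2 | 3 | 7/2 | 11/2 |
| **This paper (tight)** | **3/2** | **7/3** | **19/6** | **4** | **24/5** | **8** |
| Upper bound via [3] | 7/4 | 5/2 | 13/4 | 4 | 34/7 | 58/7 |

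Informally, long memory shows up as a surplus of repeated trails. A chain with short memory can mask this surplus with states of small out-degree. It can also imitate the surplus, so that only triples of trails betray the difference. Uniform transitions limit both devices: out-degrees can be estimated from collisions, and a suitable statistic of triples can never be cancelled.

Section 3 fixes the model and states the theorem. Section 4 gives the testers, and Sections 5 and 6 give the lower bounds. Section 7 applies the result to order estimation.

## 2. RELATED WORK

Classical order estimators, such as those of Peres and Shields [10], come with asymptotic guarantees. Finite-sample results are known for testing identity to a given chain [12].

The closest upper bound comes from testing conditional independence, studied by Canonne et al. [3] and later by Seyfried et al. [11]. Combined with Lemma 5 below, Theorem 1.3 of [3] separates orders $k-1$ and $k$ in $O(n^{\max\{(3k+1)/4,\,(6k-2)/7\}})$ steps. Our exponent is smaller for every $k\ne5$. The lower bounds of [3] do not carry over to uniform transitions. Indeed, for $k=2$ they give $\Omega(n^{7/4})$ for unrestricted chains, while we show that $O(n^{3/2})$ steps suffice for uniform ones.

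We borrow several ideas. Layered chains ending in a random function come from [5], and the second moment method is used as in Paninski [9]. Matching low moments and masking the remainder with heavy elements is the strategy of [3]. Our testers use the statistic of Chan et al. [4], sample-based reweighting in the spirit of Diakonikolas and Kane [6], and the comparison of double and triple collisions of Batu and Canonne [2]. We discard rare contexts as in [1] and simulate a reference distribution from stored samples as in [11].

## 3. PRELIMINARIES

A chain has $n$ states, one of which is the reset state $R$, where the walk starts. The next state has law $M(\cdot\mid h)$, where $h$ is the sequence of states from the latest $R$ onward. A *trail* is the part of the walk between two resets.

**DEFINITION 1.** *The chain has* order at most $k$ *if $M(\cdot\mid h)$ depends only on the last $k$ states of $h$. It is* uniform *if each $M(\cdot\mid h)$ is uniform on its support. It is* $\tau$-resetting *if from every reachable $h$ the expected time to the next reset is at most $\tau$.*

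**DEFINITION 2.** *The distance of a $\tau$-resetting chain from order $j$ is*
$$\Delta_j(M)=\min_Q\ \mathbb E\,\big\|M(\cdot\mid h)-Q(\cdot\mid\text{last } j\text{ states})\big\|_1,$$
*where the expectation is taken at stationarity.*

Throughout, $L=k+1$, $r=L-j\ge2$ and $N=n^j$.

**THEOREM 3.** *Fix $1\le j<k$, $\tau\ge k+3$ and $0<\varepsilon\le\varepsilon_0(k)$. Consider uniform $\tau$-resetting chains of order at most $k$. The number of steps necessary and sufficient to distinguish "order at most $j$" from "$\Delta_j\ge\varepsilon$" with probability $2/3$ is $\Theta(n^\alpha)$, where*
$$\alpha=\begin{cases}(k+1)/2 & \text{if } r\ge j+1,\\[2pt] j+\dfrac{2r-j}{2r+2} & \text{if } j/2\le r\le j+1,\\[6pt] (4j+2r)/5 & \text{if } r\le j/2.\end{cases}$$
*The lower bound holds even if the alternative is restricted to $\Delta_{k-1}\ge\varepsilon$. For $j=k-1$ we have $\alpha=\min\{(5k-1)/6,\ 4k/5\}$.*

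Constants may depend on $k,\varepsilon,\tau$, and $n$ is large. We write "w.h.p." for probability $1-o(1)$.

A *path* is an element $x\in[n]^L$. Its *contexts* are $u_i=(i;x_i,\dots,x_{i+j-1})$ for $i=1,\dots,r$. The *successor* of $u_i$ is $x_{i+j}$. When $r\ge j/2$ we put
$$t=\min\Big\{\frac12,\frac{2r-j}{2r+2}\Big\},\qquad D=\lfloor n^t\rfloor .$$
Then
$$D^2\le n,\qquad ND\le n^\alpha=\Theta\big(\sqrt N\,(n/D)^r\big),\tag{1}$$
and $n^\alpha\le 2ND$ if also $r\le j+1$.

We use the following standard tools [7, 8].

**FACT 4.** *Let $\Pi$ be a Poisson process with finite intensity $\mu$.*

- *(Mecke) The expected sum of $g\ge0$ over ordered $h$-tuples of distinct points of $\Pi$ is $\int g\,d\mu^h$.*
- *(Poincaré) For bounded $F$, $\operatorname{Var}F(\Pi)\le\int\mathbb E\,(F(\Pi+z)-F(\Pi))^2\,d\mu(z)$.*
- *(Efron–Stein) The variance of a function of independent variables is at most the sum of the expected squared changes caused by resampling one variable.*

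## 4. TESTING THE ORDER

### 4.1 From a walk to independent paths

**LEMMA 5.** *Using $O(1)$ expected steps per sample, we can draw independent paths from a law $p$ with the following properties.*

*(a) Given $x_1,\dots,x_k$, the symbol $x_L$ is uniform on its support.*

*(b) If the order is at most $j$, then $p(x)=p(u_1)\prod_i p(x_{i+j}\mid u_i)$, and each $p(\cdot\mid u)$ is uniform on its support.*

*(c) If $\Delta_j\ge\varepsilon$, then $\|p-q\|_1\ge\varepsilon':=\varepsilon/4$ for every law $q$ under which $x_L$ is independent of $(x_1,\dots,x_{r-1})$ given $u_r$.*

PROOF. Starting at a reset, skip $I$ steps, where $I$ is uniform on $\{0,\dots,\lceil8\tau/\varepsilon\rceil-1\}$. Record $L$ states and wait for the next reset. The samples are independent, and (a) and (b) follow from Definition 1.

Let $\pi$ be the stationary law of $L$ consecutive states. A stationary walk first resets at a time $T$ with $\mathbb ET\le\tau$. The times $I$ and $T+I$ can be coupled to agree except with probability $\varepsilon/8$, so $\|p-\pi\|_1\le\varepsilon/4$. Using $q(\cdot\mid u_r)$ as the predictor in Definition 2 gives $\Delta_j\le2\|\pi-q\|_1$, and (c) follows. □

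By Markov's inequality, it suffices to bound the number of samples from $p$. Each tester below can be given an arbitrarily small constant error.

### 4.2 Long contexts

**LEMMA 6.** *If $r\le j/2$, then $O(n^\alpha)$ samples suffice.*

PROOF. Write a path as $(a,z,y)$, with $z=u_r$ and $y=x_L$. Let $\rho_a=p(a\mid z)$, and let $S_a$ be the support of $y$ given $(a,z)$. Draw $\mathrm{Poi}(m)$ samples. For each $z$, group its samples into disjoint triples in order of arrival, and give each triple the score
$$\mathbf 1[a_1=a_2]\,\big(\mathbf 1[y_1=y_2]-\mathbf 1[y_1=y_3]\big).$$
By Lemma 5(a), its mean is
$$\mu_z=\sum_{a,a'}\rho_a^2\rho_{a'}\frac{|S_{a'}\setminus S_a|}{|S_a||S_{a'}|}\ge0 .$$
This vanishes if the order is at most $j$.

Suppose $\Delta_j\ge\varepsilon$, and let $\beta_z=\sum_{a,a'}\rho_a\rho_{a'}|S_{a'}\setminus S_a|/|S_{a'}|$. Uniform laws on sets with $|S|\le|S'|$ have $\ell_1$ distance $2|S'\setminus S|/|S'|$. Convexity and Lemma 5(c), with $q=p(a,z)p(y\mid z)$, therefore give $\sum_zp(z)\beta_z\ge\varepsilon'/4$. So $G=\{z:\beta_z\ge\varepsilon'/8\}$ has mass at least $\varepsilon'/8$.

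Dropping the values $a$ with $\rho_a<\beta_z/(2n^{r-1})$ removes at most half of $\beta_z$. Hence $\mu_z\ge\beta_z^2/(4n^r)$.

The number of triples at $z$ has mean $\Theta(\min\{mp(z),(mp(z))^3\})$ and variance at most a constant times its mean. These numbers are independent. By convexity and Chebyshev's inequality, $G$ receives $\Omega(\min\{m,m^3/N^2\})$ triples w.h.p.

Given all the $z$'s, the total score then has mean $\Omega(n^{-r}\min\{m,m^3/N^2\})$. Under either hypothesis its conditional variance is $O(m)$ w.h.p. Take $m=Cn^\alpha$. Since $\alpha\ge2r$ and $5\alpha/2=2j+r$, the mean is $\Omega(\sqrt{Cm})$. For large $C$, a threshold separates the two cases. □

### 4.3 Short contexts

**LEMMA 7.** *If $r>j/2$, then $O(n^\alpha)$ samples suffice.*

PROOF. Let $q(x)=p(u_1)\prod_ip(x_{i+j}\mid u_i)$. By induction on $i$, each *edge* $(u,y)$, consisting of a context and its successor, has the same mass under $p$ and $q$. By Lemma 5, either $p=q$ and all $p(\cdot\mid u)$ are uniform, or $\|p-q\|_1\ge\varepsilon'$.

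*Preparation.* Fix a small constant $\gamma$. With $O(N\log n)$ samples, compute empirical masses $\hat p(u)$, and call $u$ *frequent* if $\hat p(u)\ge\gamma/(2N)$. By Chernoff bounds, w.h.p. $\hat p$ is within a factor $2$ of $p$ on frequent contexts, and all other contexts have $p(u)\le\gamma/N$.

Since $t>0$, a further $O(n^\alpha)$ samples w.h.p. supply every frequent $u$ with any desired constant times $n^\alpha p(u)$ independent draws from $p(\cdot\mid u)$. This covers all the draws used below.

Put $\kappa_u=\sum_yp(y\mid u)^2$ and $\bar\kappa_u=\max\{\kappa_u,D^{-2}\}$. Let $T_u$ be the number of draws until the first repeat, capped at $D$. Then
$$\Pr[T_u^2\bar\kappa_u\le\gamma]\le\gamma,\qquad \mathbb E\,(T_u^2\bar\kappa_u)^4=O(1).\tag{2}$$
The first bound is a union bound over pairs of draws. For the second, the number of equal pairs among $s$ draws has mean $\binom s2\kappa_u$ and variance $O(s^2\kappa_u+s^3\kappa_u^{3/2})$. So each block of $O(\kappa_u^{-1/2})$ draws contains a repeat with probability at least $1/2$, which gives a geometric tail.

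*First test.* Call an edge $(u,y)$ *thin* if $u$ is frequent, $\kappa_u\ge D^{-2}$ and $p(y\mid u)\le\kappa_u/2$. Let $K_s$ be the fraction of $s$-subsets of $D$ fresh draws whose members are all equal. Grouping pairs of subsets by their overlap gives
$$\mathbb EK_s^2=O\Big(\sum_{i\le s}D^{-i}\kappa_u^{s-i/2}\Big)=O(\bar\kappa_u^s)\qquad(s=2,3).$$

For each frequent $u$, compute $\lceil CN\hat p(u)\rceil$ independent scores $T_u^4(K_3-K_2K_2')$, each from four independent batches. A score has mean
$$\mathbb ET_u^4\cdot\sum_yp(y\mid u)\big(p(y\mid u)-\kappa_u\big)^2 .$$
This is zero if $p(\cdot\mid u)$ is uniform. By (2), it is always at least a constant times the conditional mass of thin edges at $u$. The second moment of a score is $O(1/\bar\kappa_u)=O(D^2)=O(N)$.

The total score thus has variance $O(CN^2)$, and it has mean $\Omega(CN)$ if thin edges have total mass at least $\gamma$. For large $C$, a threshold rejects in that case and passes under the null hypothesis. From now on we may assume that thin edges have mass below $\gamma$.

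*Second test.* Draw one fresh $T_u$ for each frequent $u$. The sums below range over paths whose contexts are all frequent. Define
$$g(x)=\frac{\prod_iT_{u_i}^2}{\hat p(u_1)},\qquad \Phi=\sum_xg(x)(p(x)-q(x))^2,\qquad H=ND^{2r}.$$
Then $g=O(H)$. By (2), $\kappa_u\mathbb ET_u^4=O(D^2)$, so summing out successors from last to first gives $\mathbb E\sum g^2q^2=O(H)$. With probability close to $1$, therefore,
$$\Psi:=\sum g^2(p+q)^2\le8\sum g^2q^2+2\Phi\max g=O(H(1+\Phi)).\tag{3}$$

Call an edge *good* if $u$ is frequent and $T_u^2\,p(y\mid u)\ge\gamma^2D^2/n$. An edge can fail to be good only if $u$ is infrequent, or the edge is thin, or $p(y\mid u)<\gamma/n$, or $T_u^2\bar\kappa_u\le\gamma$. Paths containing such an edge have expected mass at most $4r\gamma$ under each of $p$ and $q$.

So under the alternative, if $\gamma$ is small, then with probability close to $1$ the paths made of good edges carry at least $\varepsilon'/2$ of $\|p-q\|_1$. On these paths $1/g\le2q\,(n/(\gamma^2D^2))^r$. Cauchy–Schwarz gives $\Phi\ge\Phi_0$ for a known $\Phi_0=\Theta((D^2/n)^r)$ with $\Phi_0\le1$.

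Draw $\mathrm{Poi}(m)$ paths from $p$. Simulate $\mathrm{Poi}(m)$ paths from $q$ by taking fresh first contexts and extending them with the stored draws, abandoning a path at any infrequent context. Let $A_x$ and $B_x$ be the two counts of $x$. The statistic $\sum_xg(x)((A_x-B_x)^2-A_x-B_x)$ has mean $m^2\Phi$ and variance
$$\sum g^2\big(2m^2(p+q)^2+4m^3(p+q)(p-q)^2\big)\le2m^2\Psi+4m^3\sqrt\Psi\,\Phi .$$
By (3) and Chebyshev's inequality, the threshold $m^2\Phi_0/2$ works once $m$ is a large multiple of $\sqrt H/\Phi_0$. By (1), this is $O(n^\alpha)$. □

## 5. HIDING THE ORDER BEHIND SMALL DEGREES

Our hard chains are layered, with separate states for each position of a trail. A trail spells a path $x$, its last state also carries a bit, and then the walk resets. This uses $O(n)$ states, which affects only constants.

In each regime we build a random chain of order at most $j$ and a random chain with $\Delta_{k-1}=\Omega(1)$ w.h.p. We show that the laws of $\Omega(n^\alpha)$ trails are within total variation distance $1/4$, which proves the lower bound.

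Consider the table of probabilities that a trail ends in given $L$ states. Index its rows by the first $k$ of these states and its columns by the last. A *witness* is a $2\times2$ subtable whose rows differ only in their first state, with entries $\Omega(n^{-L})$ on one diagonal and zeros on the other.

**OBSERVATION 8.** *If trails have bounded length and there are $\Omega(n^L)$ disjoint witnesses, then $\Delta_{k-1}=\Omega(1)$.*

PROOF. A predictor that ignores the first state replaces each witness by a matrix of rank at most one. Its entrywise $\ell_1$ error there is at least the least singular value of the witness, which is $\Omega(n^{-L})$. Sum over the witnesses and divide by the mean time between resets. □

**LEMMA 9.** *If $r\ge j/2$, then $\Omega(n^\alpha)$ steps are necessary.*

PROOF. Let $m=\lfloor cn^\alpha\rfloor$ for a small constant $c$, and suppose first that $r\le j+1$.

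Choose a support for each context independently. For each $i\ge0$ with $4^iD^2\le n$, with probability $2^{-i-2}$ it is a random subset of $[n]$ of size $4^iD^2$. Otherwise the context is *wide* and its support is $[n]$. A path is wide if all its contexts are.

A trail picks $x_1,\dots,x_j$ uniformly, and then picks each successor uniformly from the support. In the first chain the bit is a fresh fair coin. In the second, the bit on a wide path $x$ is $f(x)$, for a uniformly random function $f$, and other bits are fresh. Both chains are uniform, of orders at most $j$ and $k$.

Pair up the values of $x_1$. Two paths that differ only by this pairing give a witness if both are wide and $f$ differs on them. This has probability at least $2^{-r-2}$. Two such events are independent unless they share a context, so by Chebyshev's inequality Observation 8 applies w.h.p.

The paths of $m$ trails have the same law in both cases, so condition on them. Let $m_x$ and $m_u$ count the trails on path $x$ and through context $u$. Let $d_u$ count the distinct successors seen at $u$. The supports remain independent under the conditioning, and we claim that
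$$\Pr[u\text{ wide}\mid\text{paths}]\le\lambda_u^{m_u-d_u},\qquad \lambda_u=\min\{1,\,64g_u^3D^2/n\},\quad g_u=\max\{1,m_u/D\}.\tag{4}$$
Assume $m_u>d_u$ and $\lambda_u<1$. Take the least $i\ge0$ with $2^iD\ge m_u$, and put $s=4^iD^2$, so that $m_u^2\le s\le4g_u^2D^2\le n$. A random support of size $s$ produces the observed successors with probability at least $\frac12(s/n)^{d_u}s^{-m_u}$. A wide one does so with probability $n^{-m_u}$. The prior odds are at most $2^{i+2}\le8g_u$, and (4) follows.

Let $\lambda_x=\prod_i\lambda_{u_i}$, and let $\mathcal D$ be the set of paths with $m_x\ge2$. The quantity $m_u-d_u$ is at least the sum of $m_x-1$ over the paths of $\mathcal D$ through $u$. So all paths of a set $J\subseteq\mathcal D$ are wide with conditional probability at most $\prod_{x\in J}\lambda_x^{m_x-1}$.

Take two independent conditional copies of the supports. The $\chi^2$ divergence of the second law of the bits from the first satisfies
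$$1+\chi^2=\mathbb E\prod_{\substack{x\in\mathcal D\\ \text{wide in both}}}2^{m_x-1}\le\prod_{x\in\mathcal D}\big(1+(2\lambda_x^2)^{m_x-1}\big),$$
where we expanded the product over subsets $J$. By Markov's inequality, it now suffices to show that $\mathbb E\sum_{\mathcal D}\lambda_x^2=O(c^2)$.

Let $p$ be the random law of a path. For each fixed integer $s$ we have $\mathbb E(Np(u))^s=O(1)$, by induction on the layer. Indeed, $p(u)=\sum_{u'}p(u')\xi_{u'}$ over the $n$ predecessors of $u$. The transition probabilities $\xi_{u'}\in[0,1]$ have mean $1/n$, and are independent of each other and of the $p(u')$. So $\sum\xi_{u'}$ has bounded moments, and Hölder's inequality gives
$$\mathbb Ep(u)^s\le\max_{u'}\mathbb Ep(u')^s\cdot\mathbb E\Big(\sum\xi_{u'}\Big)^s.$$

Given $p$ and two trails on $x$, each $m_{u_i}$ is at most $2$ plus a $\mathrm{Bin}(m,p(u_i))$ variable. Also $m\le2ND$ and $p(x)\le1/(ND^{2r})$. Using $\prod_ig_{u_i}^6\le\sum_ig_{u_i}^{6r}$, we get
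$$\mathbb E\sum_{\mathcal D}\lambda_x^2=O\Big(\frac{m^2}{ND^{2r}}\Big(\frac{D^2}n\Big)^{2r}\,\mathbb E\sum_up(u)(1+Np(u))^{6r}\Big)=O\Big(\frac{m^2D^{2r}}{Nn^{2r}}\Big).$$
By (1), this is $O(c^2)$.

If $r>j+1$, make every context wide. The two laws then agree unless a path repeats, which has probability at most $m^2n^{-L}\le c^2$. □

## 6. HIDING THE ORDER BY IMITATION

Now let $r<j/2$. Put $m=cn^\alpha$, $\delta=m/N$ and $\ell=\lceil\alpha\rceil-1$. Then $\delta\le n^{-1/5}$, $\ell<j$, and $n^{\Omega(1)}\le m/n^\ell\le n$. Constants in this section do not depend on the small constant $c$.

We first build two processes that agree on isolated pairs of trails. We then add decoys that copy the patterns on which they disagree. Finally we encode everything as a uniform chain.

### 6.1 The base process

A *slot* has a prefix in $[n]^\ell$ and emits $\mathrm{Poi}(1)$ trails that begin with this prefix. Each context contains some *nodes*, and a trail visits one node in each of its $r$ contexts.

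A *record* lists the slots with their prefixes, the path and bit of each of their trails, and, for each context, the partition of its trails by node. Empty slots are included. Slots, trails and nodes carry no labels. The sum of two records is their union with no slot or node shared.

The base process has $\mathrm{Poi}(m)$ slots with independent uniform prefixes. Every context has one *common* node. Each first context is independently *special* with probability $\rho$, where
$$\rho=(1-\rho)n^{-r}.\tag{5}$$
A special context gets one uniformly random continuation, its *route*, with a private node in each context along it.

A trail picks $x_{\ell+1},\dots,x_j$ uniformly. If $u_1$ is special, the trail follows the route. Otherwise it continues uniformly through common nodes.

Each first context is also independently *switched* with probability $\theta$. With $f$ a uniformly random function, the bit of a trail is set as follows.

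| | $u_1$ not special | $u_1$ special |
|---|---|---|
| not switched | fresh coin | $f(x)$ |
| switched | $f(x)$ | fresh coin |

The null hypothesis will be $\theta=0$ and the alternative $\theta=1$. Only the bits depend on $\theta$.

Two trails *meet* if they share a context, whatever their nodes. A *cluster* is a record of nonempty slots that are connected through meeting trails. A trail is *crowded* if it meets another trail, or shares both its slot and $x_{\ell+1}$ with another trail. A cluster is *tame* if it has at most $b$ crowded trails, where $b$ is a constant chosen next. A tame cluster has at most $b$ slots.

A trail whose first context has not appeared before has a uniform continuation, independent of the earlier trails. Hence, given $s$ earlier trails,
$$\Pr[\text{a trail of a new slot meets one of them}]\le rs/N.\tag{6}$$
For a further trail of an old slot, the bound is larger by a factor of at most $n^\ell$.

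**LEMMA 10.** *For a suitable constant $b$, w.h.p. all maximal clusters of the base record are tame.*

PROOF. W.h.p. every slot has at most $\log n$ trails, so consider only such slots. By Fact 4 and (6), the expected number of connected $h$-tuples of slots is at most $m(hr\delta\log^2n)^{h-1}$. This is $o(1)$ for a large constant $h$.

Every context contains position $j$, so a crowded trail agrees with another in position $j$ or $\ell+1$. In each of these positions the symbols of different trails are independent and uniform. If at most $h$ slots contain more than $b$ crowded trails, then in one of the two positions at least $b/4$ trails repeat an earlier symbol. The expected number of such sets of slots is $O(m^h((h\log n)^2/n)^{b/4})$, which is $o(1)$ for large $b$. □

Let $W_\theta(\sigma)$ be the expected number of sets of slots whose own record is the cluster $\sigma$. If a record $\omega$ consists of empty slots $\omega_0$ and maximal clusters $\sigma_1,\sigma_2,\dots$, then
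$$P_\theta(\omega)=P(\omega_0)\prod_iW_\theta(\sigma_i),\tag{7}$$
where $P(\omega_0)$ does not depend on $\theta$.

To see this, suppose $\omega$ has $h$ slots. Then $P_\theta(\omega)$ is $e^{-m}(mn^{-\ell}/e)^h/|\mathrm{Aut}\,\omega|$ times the probability that labelled trails with these prefixes have the given paths, bits and partitions. The same formula without $e^{-m}$ gives $W_\theta$. It factorizes because different clusters use different first contexts.

### 6.2 Decoys

Write $|\sigma|$ for the number of trails of a tame cluster $\sigma$. A *decoy* for $\sigma$ has a copy of each slot of $\sigma$ and a private node for each block of each partition. Its trails move uniformly among the moves seen in $\sigma$, as follows.

- Up to position $j$, the options are the moves made by trails of the same slot with the same symbols so far.
- After position $j$, the options are the moves made by trails at the current node.

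A move consists of a symbol together with the node entered, if any, or with the final bit.

The decoy is *faithful* if its record is exactly $\sigma$. Let $\varphi(\sigma)$ be the probability of this. An uncrowded trail of $\sigma$ has at most $|\sigma|$ options at its first move and one option at each later move. Each of the at most $b$ crowded trails has at most $b$ options at each later move. The Poisson formula therefore gives
$$\varphi(\sigma)\ge e^{-b}\,b^{-bL}\,|\sigma|^{-|\sigma|}/b!\,.\tag{8}$$

Let $v(\sigma)=\max_\theta|\partial_\theta W_\theta(\sigma)|$.

**LEMMA 11.** *There is $V=O(m^3/(n^LN))$ such that $\sum_{\sigma\text{ tame}}|\sigma|\,v(\sigma)/\sqrt{\varphi(\sigma)}\le V$.*

PROOF. A *bad triple* consists of two trails with the same path and a third trail that meets them. We first show that $v(\sigma)=0$ if $\sigma$ has no bad triple.

A trail whose path is not repeated has an independent fair bit for every $\theta$. Now take two trails on one path that meet no other trail. Their partitions look the same whether or not their first context is special. Let $\mathsf I$ be the law of two independent fair bits, and $\mathsf E$ the law of one fair bit repeated. The continuations and bits of the two trails contribute the factor
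$$n^{-r}\Big[\rho\big(\theta\mathsf I+(1-\theta)\mathsf E\big)+(1-\rho)n^{-r}\big(\theta\mathsf E+(1-\theta)\mathsf I\big)\Big].$$
By (5) this equals $n^{-r}\rho(\mathsf I+\mathsf E)$, which does not depend on $\theta$.

For a general tame $\sigma$, fix which first contexts are special. The probability of the bits is then a product of at most $b$ affine functions of $\theta$, times a constant. Its derivative is at most $b2^b2^{-|\sigma|}$ in absolute value. Hence $v(\sigma)\le b2^bW^*(\sigma)$, where $W^*$ is defined like $W_\theta$ but with all bits fresh.

It remains to sum $W^*$ over tame clusters with $s$ trails and a bad triple. Order the slots so that the $h_0\le3$ slots of the triple come first, and each later slot meets an earlier one.

Two trails from different slots have the same path with probability at most $2n^{-L}$. Sharing a slot increases this by a factor $n^\ell$. With (6), a specified triple is bad with probability $O(n^{\ell(3-h_0)}/(n^LN))$. Its slots contribute a factor $m^{h_0}$ in Mecke's formula, and $n^\ell\le m$. Each later slot contributes at most $rs^2\delta$.

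There are at most $s^3$ choices of the triple. The probability that $h\le b$ slots have $s$ trails in all is at most $b^s/s!$. By (8), the sum in the lemma is at most
$$O\Big(\frac{m^3}{n^LN}\Big)\sum_ss^{O(1)}\,\frac{b^s\,s^{s/2}}{s!},$$
and the series converges. □

For each tame $\sigma$, we add to the base process an independent Poisson number of decoys, with mean
$$a(\sigma)=\frac{m\,v(\sigma)}{V\sqrt{\varphi(\sigma)}}.$$
These means do not depend on $\theta$, and $\sum_\sigma|\sigma|a(\sigma)\le m$. Let $\Gamma$ be the record of all the decoys. The whole construction is invariant under permuting the symbols in any position.

**LEMMA 12.** *The laws of $\omega+\Gamma$ at $\theta=0$ and $\theta=1$ are within total variation distance $O(c^{5/2})+o(1)$.*

PROOF. Let $\mathcal T$ be the event that all maximal clusters of $\omega$ are tame. Its probability is $1-o(1)$ and does not depend on $\theta$. Write $\omega\perp\sigma$ if no trail of $\omega$ meets a trail of $\sigma$. For $|F|\le1$, differentiating (7) gives
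$$\partial_\theta\,\mathbb E[F(\omega+\Gamma);\mathcal T]=\sum_{\sigma\text{ tame}}\partial_\theta W_\theta(\sigma)\ \mathbb E[F(\omega+\sigma+\Gamma);\ \mathcal T,\ \omega\perp\sigma].$$
The sum converges uniformly, since $\sum v(\sigma)\le V$.

The number $Z_\sigma$ of faithful decoys for $\sigma$ is Poisson with mean $a(\sigma)\varphi(\sigma)$, independently of all other decoys. A Poisson variable $Z$ satisfies $\mathbb E[Zg(Z)]=\mathbb EZ\cdot\mathbb Eg(Z+1)$. So the derivative equals $\mathbb E[F(\omega+\Gamma)\Lambda;\mathcal T]$, where
$$\Lambda=\sum_{\sigma:\,v(\sigma)>0}\frac{\partial_\theta W_\theta(\sigma)}{a(\sigma)\varphi(\sigma)}\,Z_\sigma\,\mathbf 1[\omega\perp\sigma].$$
Taking $F=1$ shows that $\mathbb E[\Lambda;\mathcal T]=0$. Hence $|\mathbb E\Lambda|\Pr[\mathcal T]\le\sqrt{\operatorname{Var}\Lambda}$, and the derivative is at most $2\sqrt{\operatorname{Var}\Lambda}$ in absolute value.

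We bound the variance in two parts. First,
$$\operatorname{Var}(\Lambda\mid\omega)\le\sum_\sigma\frac{v(\sigma)^2}{a(\sigma)\varphi(\sigma)}\le\frac{V^2}m .$$
Second, let $Y=\mathbb E[\Lambda\mid\omega]=\sum_\sigma\partial_\theta W_\theta(\sigma)\mathbf 1[\omega\perp\sigma]$. By symmetry, the clusters through a given context have total $v$-weight at most $V/N$. So adding or removing one trail changes $Y$ by at most $rV/N$.

Generate the paths from two independent sources. One is the Poisson process of slots, in which each trail proposes a uniform continuation. The other is the choice of special contexts and routes, which overrides the proposals. By the Poincaré inequality, the first source contributes $O(mV^2/N^2)$ to $\operatorname{Var}Y$.

Resampling the choice at one first context affects only the trails there, whose number has second moment at most $2\delta+\delta^2$. By the Efron–Stein inequality, the second source also contributes $O(mV^2/N^2)$.

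Since $m\le N$, we obtain $\operatorname{Var}\Lambda=O(V^2/m)$. Finally, $V/\sqrt m=O(m^{5/2}/n^{2j+r})=O(c^{5/2})$. Integrating over $\theta$ completes the proof. □

### 6.3 Encoding as a uniform chain

**LEMMA 13.** *If $r<j/2$, then $\Omega(n^\alpha)$ steps are necessary.*

PROOF. By symmetry, the number of decoys that use a given prefix is Poisson with mean at most $m/n^\ell$. So w.h.p. every prefix has at most $B=\lceil2(b+1)m/n^\ell\rceil=O(n)$ slots, of which at least $m/(2n^\ell)$ are base slots.

The decoys and the routes through a given context have expected numbers at most $\delta$ and $\rho$. Each count reaches $i$ with probability at most $n^{-i/5}$. So w.h.p. every context has at most $K$ nodes, for a constant $K$. If any of these events fails, we use a fixed chain of order one.

Pad each prefix to exactly $B$ slots with dummy slots, and number these slots in random order. Give the nodes of each context distinct random colors from $[K]$.

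A trail of the chain first picks a uniform index in $[B]$, at position $0$. It then picks $x_1,\dots,x_\ell$ uniformly, which selects a slot. A dummy slot resets at once. Any other slot proceeds as described above, and the last state of each context also displays the color of the node entered. All transitions are uniform, there are $O(n)$ states, and resets are at most $k+3$ steps apart.

Moves to positions up to $j$ depend only on the at most $j$ earlier states of the trail. At later positions, the last $j$ states show the context and the color, so they identify the node. For $\theta=0$ the node determines the law of the next move, because a private node of a route determines its whole path. So the order is at most $j$. For $\theta=1$ the last move also uses $x_1,\dots,x_k$, so the order is at most $k$.

For $\theta=1$, pair up the values of $x_1$ again. Two paired paths give a witness if neither first context is special, the common nodes of these two contexts have the same color, and $f$ differs on the paths. The entries are $\Omega(n^{-L})$ because base slots form a constant fraction of the slots at each prefix. This event has probability $(1-\rho)^2/(2K)$, and events with disjoint first contexts are independent. So Observation 8 applies w.h.p.

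Suppose the observer receives $\mathrm{Poi}(Bn^\ell)$ trails, so that every slot emits $\mathrm{Poi}(1)$ of them. Outside an event of probability $o(1)$, this data can be simulated from $\omega+\Gamma$ without knowing $\theta$. We add the dummy slots and their trails, number the slots at random, give the blocks in each context distinct random colors, and shuffle the trails. W.h.p. there are at least $m$ trails, so Lemma 12 with small $c$ completes the proof. □

Lemmas 5, 6, 7, 9 and 13 together prove Theorem 3.

## 7. AN APPLICATION: ORDER ESTIMATION

Fix $k\ge2$. Suppose a uniform $\tau$-resetting chain has unknown order $k^*\in\{1,\dots,k\}$, with $\Delta_{k^*-1}\ge\varepsilon$ if $k^*>1$. Test order $i-1$ against order $i$ for $i=k,k-1,\dots,2$, each with error at most $1/(3k)$. Output the first $i$ at which the test rejects, or $1$ if there is none. By Theorem 3, this finds $k^*$ with probability $2/3$ from
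$$O\big(n^{\min\{(5k-1)/6,\ 4k/5\}}\big)$$
steps, and no estimator improves on this by more than a constant factor. We have not determined the optimal dependence on $k$, $\varepsilon$ or $\tau$.
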